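# Noise Breaks Stable Row-Wise Updates of a Square Gaussian Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sparsity pattern is known, a complete dictionary can be updated by solving one linear problem for each row of its inverse. Yu, Dai, Cvetković and Zhu built the BLOTLESS algorithm on this idea. It needs $O(m)$ noise-free samples in dimension $m$ and uses total least squares to handle noise. We prove that this approach has a limit in their probability model, with a square Gaussian dictionary and Bernoulli–Gaussian coefficients of fixed density. Add Gaussian noise of level $m^{-c}\le\sigma\le1$, for a small constant $c>0$, and take $n$ samples, at least a large multiple of $m$. Inverting the output of their parallel total least squares solver then gives expected error at least $1-C\sigma^{1/2}(m/n)^{1/6}-o(1)$, where $1$ is the worst possible value. This follows from a lower bound for every row-wise solver whose output is stable and of nearly full numerical rank. The main tool is an inequality showing that sign symmetry forces small singular values on Lipschitz functions of a Gaussian matrix. We also show that any estimator needs $\Omega(\sigma^2m^2)$ samples to estimate the direction of one row of the true inverse.

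## I. Introduction

Dictionary learning seeks a factorisation $Y\approx DX$ of training data in which $X$ is sparse. Most algorithms alternate between selecting a sparsity pattern and refitting the factors. The refitting stage is called dictionary update, and MOD [2], K-SVD [3] and SimCO [4] are standard methods for it.

Yu, Dai, Cvetković and Zhu [1] observed that, for invertible $D$, the substitution $H=D^{-1}$ makes the update linear. Row $j$ of $H$ must annihilate the samples that do not use atom $j$. They derived necessary conditions for exact recovery and showed that these hold with $O(m)$ random samples. For noisy data they proposed total least squares (TLS) solvers and tested them numerically.

The substitution comes from blind calibration [5], [6], where the unknown matrix is diagonal. In that setting Ling and Strohmer [6] proved robustness to noise with nearly the minimal number of measurements. Rows of the inverse are also the unknowns in the noise-free method of [7]. For noisy dictionary learning, there are guarantees on local minima [8], stability theorems [9] and minimax lower bounds [10]. These concern $D$ itself and do not measure the cost of passing through $D^{-1}$.

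This paper asks whether the linearised update of a full dictionary can be given a noise guarantee like that of [6]. We work in the model of [1], with a square Gaussian dictionary, a fixed coefficient density and an exactly known pattern. Our contributions are the following.

- Any estimator needs $\Omega(\sigma^2m^2)$ samples to find a direction correlated with a given row of $D^{-1}$, even if $X$ is revealed (Proposition 1).
- A solver could settle for a regularised substitute for $D^{-1}$. We prove that if the substitute is computed row by row, is stable, and has nearly full numerical rank, then most columns of its inverse are nearly orthogonal to the atoms they are matched with. This holds for all $n\ge m$ and $m^{-1/100}\le\sigma\le1$ (Proposition 2).
- The ParTLS solver of [1] belongs to this class when $n\ge\alpha_0m$ and $m^{-c_0}\le\sigma\le1$, for suitable constants. Within that range, its error tends to the worst possible value if $\sigma\to0$ or $n/m\to\infty$ (Proposition 3). In both cases the same rows give vanishing error if exact inversion is avoided (Proposition 6).
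- With unlimited samples, ParTLS passes from success to failure at a signal-to-noise ratio of order $\sqrt m$. We compute the limiting error curve (Proposition 5).

Upper bounds on the small singular values of square matrices with independent entries are classical [11]–[13]. They do not apply to the output of a solver, whose entries are dependent nonlinear functions of the data. Lemma 1 replaces independence by sign symmetry. It is similar in spirit to topological lower bounds on the Fubini–Study metric in band theory [14].

Section II sets out the model. Section III proves the general lower bounds, Section IV treats the TLS solvers, and Section V concludes. Longer proofs are in the Appendix.

### A. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product and $\mathbf 1$ for the all-ones vector. For positive definite $S$, put $\|v\|_S^2=v^TSv$. A pattern $\Omega$ is a zero-one matrix, and its row $\Omega_j$ is also regarded as a subset of $[n]$. Positive constants $c,C$ depend only on the density $\theta$ and may change between occurrences. The dimension $m$ is always sufficiently large.

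We use Gaussian concentration, the Gaussian Poincaré inequality and the Efron–Stein inequality [18]. We also use Kirszbraun's theorem: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Two further facts are taken from [17].

- **(F1)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.
- **(F2)** The sample covariance of $N\ge m$ independent, centred, isotropic subgaussian vectors in $\mathbb R^m$ is within $C\sqrt{m/N}$ of $I$ in operator norm, with probability at least $1-2e^{-m}$. Here $C$ depends on the subgaussian norm.

## II. Linearised Dictionary Update: The Background

Fix $\theta\in(0,1)$, and let $n\ge m$ and $0<\sigma\le1$. The samples are the columns of
$$Y=DX+\sigma W,\qquad X=\Omega\circ\Xi. \tag{1}$$
The dictionary $D=[d_1,\dots,d_m]\in\mathbb R^{m\times m}$ has $\mathcal N(0,1/m)$ entries. The entries of $\Omega$ are Bernoulli$(\theta)$, and those of $\Xi$ and $W$ are $\mathcal N(0,1)$. All entries are independent. The solver receives $Y$ and $\Omega$, and the signal-to-noise ratio is $\mathrm{SNR}=\theta/\sigma^2$.

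Outside an event of probability $e^{-cm}$,
$$\|D\|\le3,\qquad \min_j\|d_j\|\ge\tfrac34,\qquad \|X\|\le C\sqrt n. \tag{2}$$
Moreover, $\|D\|$, $\|X\|/\sqrt n$ and $\|W\|/\sqrt n$ have bounded moments of every fixed order [17].

The error of an estimate $\hat D$ is
$$R(\hat D)=1-\max_\pi\frac1m\sum_{j=1}^m\frac{|\hat d_j^Td_{\pi(j)}|}{\|\hat d_j\|\,\|d_{\pi(j)}\|},$$
where $\pi$ ranges over permutations and a zero column contributes zero to the sum. The criterion in [1] uses a greedy matching and is at least $R$. Our lower bounds therefore apply to it as well.

Without noise, $H=D^{-1}$ satisfies $HY=X$, and the constraints on row $j$ of $H$ involve only $Y$ and $\Omega_j$. The next definition retains this structure and leaves the solver free.

**Definition 1 (Row-wise update).** A row-wise update is given by a measurable map $\varphi$ that assigns a line in $\mathbb R^m$ to a sample matrix and a subset of the samples. The map must not depend on the order of the samples. Let $h_j$ span $\varphi(Y,\Omega_j)$, and let $\hat H$ have rows $h_j^T$. The output is any matrix $\hat D$ with unit columns such that $h_i^T\hat d_j=0$ for all $i\ne j$.

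If $\hat H$ is invertible, then $\hat D$ is $\hat H^{-1}$ with rescaled columns. The scaling of the rows of $\hat H$ does not affect $R(\hat D)$. For the analysis we choose it so that
$$h_j^Td_j=1. \tag{3}$$

## III. Lower Bounds for Linearised Update

### A. Estimating the Inverse

We first show that the unknown of the linear system is out of reach with $O(m)$ samples at a fixed noise level. The proof compares two correlated copies of the dictionary, as in the study of chaos in Gaussian systems [15].

**Proposition 1.** *In model (1), let $\nu$ be the unit vector along a fixed row of $D^{-1}$. Every unit vector $v$ computed from $(Y,X)$ satisfies*
$$\mathbb E(v^T\nu)^2\le C\left(\frac{n}{\sigma^2m^2}\right)^{1/4}.$$

*Proof.* Condition on $X$ with $\|X\|\le C_1\sqrt n$. The probability of the complement is absorbed in the bound. Put $b=\sigma/(C_1\sqrt n)$, and let $\tilde D$ be $D$ plus independent $\mathcal N(0,b^2)$ entries. We can simulate $Y$ by adding to $\tilde DX$ independent Gaussian rows of covariance $\sigma^2I-b^2X^TX\succeq0$. It therefore suffices to treat estimators based on $\tilde D$.

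Let $D'$ be a conditionally independent copy of $D$ given $\tilde D$, with corresponding vector $\nu'$. Then
$$\mathbb E(v^T\nu)^2\le\mathbb E\big\|\mathbb E[\nu\nu^T\mid\tilde D]\big\|_F\le\big(\mathbb E(\nu^T\nu')^2\big)^{1/2}.$$
Corresponding entries of $D$ and $D'$ have correlation $\rho=1/(1+mb^2)$, so $1-\rho^2\ge c\sigma^2m/n$.

Let $F,F'$ be the $(m-1)\times m$ matrices whose rows are the other atoms, so that $F\nu=F'\nu'=0$. Let $U$ be an orthonormal basis of $\nu^\perp$, chosen as a function of $F$. The vector $w=F'\nu$ has law $\mathcal N(0,(1-\rho^2)I/m)$ and is independent of $F'U$. Since $\nu'$ is parallel to $\nu-U(F'U)^{-1}w$,
$$(\nu^T\nu')^2=\frac1{1+\|(F'U)^{-1}w\|^2}\le\frac1{1+(1-\rho^2)\xi^2/(m\varsigma^2)}.$$
Here $\varsigma$ is the least singular value of $F'U$, and $\xi$ is standard normal and independent of $\varsigma$.

We have $\varsigma^2\le\lambda_{\min}(F'F'^T)$. The eigenvalues of $mF'F'^T$ have density proportional to $\prod_ie^{-\lambda_i/2}\prod_{i<k}|\lambda_i-\lambda_k|$ on the positive orthant [11]. Translating all of them shows that the least is exponential with mean $2/(m-1)$. Hence $\mathbb E\varsigma\le C/m$. Since $\mathbb E(1+a^2\xi^2)^{-1}\le\sqrt{\pi/2}/a$, we obtain $\mathbb E(\nu^T\nu')^2\le C/\sqrt{m(1-\rho^2)}$, as required. ∎

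### B. Stable Row-Wise Updates

Proposition 1 does not by itself rule out the linearised approach. Raising the smallest singular values of $D$ gives a nearby, well-conditioned dictionary, and a solver might aim at the inverse of such a matrix. We show that a stable row-wise solver cannot succeed in this way.

**Definition 2 (Stability).** A row-wise update is $(L,\delta)$-stable if there is a set $\mathcal E$ of triples $(D,Y,\Omega)$ of probability at least $1-m^{-2}$ with the following properties. It is invariant under reordering atoms, reordering samples and changing signs of columns of $D$. On $\mathcal E$ the scaling (3) is possible, and:

1. $\|h_j\|\le L$ for every $j$.
2. At most $\delta m$ singular values of $\hat H$ are smaller than $1/L$.
3. Any two triples in $\mathcal E$ satisfy
$$\|\hat H'-\hat H\|_F\le L\left(\|D'-D\|_F+\frac{\|Y'-Y\|_F+\|(\Omega'-\Omega)\circ(\hat HY)\|_F}{\sqrt n}\right).$$

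Condition 1 limits noise amplification, and Condition 2 bounds the deficiency in numerical rank. Condition 3 makes $L$ a condition number for the solver. Its first term allows for the scaling (3). Its last term measures a change of pattern by the estimated coefficients that it affects.

**Proposition 2 (Main lower bound).** *In model (1), let $n\ge m$, $m^{-1/100}\le\sigma\le1$ and $L\le m^{1/100}$. Every $(L,\delta)$-stable row-wise update satisfies*
$$\mathbb E R(\hat D)\ge1-4\sqrt\delta-Cm^{-1/200}.$$

The proof has two parts. Sign symmetry forces $\hat H$ to have many small singular values. The row-wise structure then forces them to affect almost every column of the inverse.

### C. A Parity Inequality

**Lemma 1.** *Let $g=(g_0,g_1,\dots,g_m)$ be a standard Gaussian vector divided into blocks. Let $M(g)\in\mathbb R^{m\times m}$ be locally Lipschitz. Suppose that its derivative, as a map into the Frobenius norm, has norm at most $K(g)/\sqrt m$ almost everywhere, with $\mathbb EK^2<\infty$. Suppose also that, for each $j\ge1$, negating $g_j$ negates row $j$ of $M$ and preserves the other rows. Then for every $s>0$, the quantity $u=\frac1m\operatorname{tr}(MM^T+s^2I)^{-1}$ satisfies*
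$$1\le s^2\,\mathbb Eu+s^2\,\mathbb E[K^2u^2]. \tag{4}$$

*Proof.* Put $F=[M,\ sI]$. For each set $T$ of $m$ columns of $F$, define
$$\Psi_T=\frac{\det F_{:,T}}{\sqrt{\det(FF^T)}}.$$
By the Cauchy–Binet formula, $\Psi=(\Psi_T)_T$ is a unit vector. We bound $\mathbb E\|\nabla\Psi\|_F^2$ from both sides.

Let $J_T\subset[m]$ index the columns that $T$ takes from $sI$. Then $\det F_{:,T}$ is $\pm s^{|J_T|}$ times a minor of $M$ on the rows outside $J_T$. Thus $\Psi_T$ is odd in $m-|J_T|$ disjoint blocks, and every term of its Hermite expansion has at least that degree. It follows that
$$\mathbb E\|\nabla\Psi_T\|^2\ge(m-|J_T|)\,\mathbb E\Psi_T^2.$$
Differentiating the Cauchy–Binet formula in $s$ gives
$$\sum_T|J_T|\Psi_T^2=\frac s2\,\partial_s\log\det(MM^T+s^2I)=ms^2u.$$
Therefore $\mathbb E\|\nabla\Psi\|_F^2\ge m(1-s^2\mathbb Eu)$.

For the upper bound, note that $\Psi$ is the exterior product of an oriented orthonormal basis of the row space of $F$. Differentiating this product in a direction $\dot F=[\dot M,0]$ gives
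$$\begin{aligned}\|\dot\Psi\|^2&=\big\|(FF^T)^{-1/2}\dot F\,(I-F^T(FF^T)^{-1}F)\big\|_F^2\\&=s^2\big\|(MM^T+s^2I)^{-1/2}\dot M(M^TM+s^2I)^{-1/2}\big\|_F^2.\end{aligned}$$
The linear map $\dot M\mapsto\dot\Psi$ thus has squared Hilbert–Schmidt norm $s^2(mu)^2$. By the chain rule, $\|\nabla\Psi\|_F^2\le ms^2K^2u^2$. Combining the two bounds proves (4). ∎

*Remark 1.* The inequality is asymptotically sharp. For $M=D^T$ one has $K=1$, and the limit of $u$ solves the Marchenko–Pastur equation $1=s^2u+s^2u^2$.

### D. Proof of Proposition 2

Increasing $L$ preserves stability, so we take $L=m^{1/100}$ and put $s=L^{-4}$.

Fix $\Omega$. On the corresponding slice of $\mathcal E$, the map $\hat H$ is $\sqrt2L$-Lipschitz in $(D,Y/\sqrt n)$. Extend it to a map $M_0$ by Kirszbraun's theorem, and set
$$M(D,Y)=2^{-m}\sum_QQ\,M_0(DQ,Y),$$
where $Q$ ranges over diagonal sign matrices. By (3), $M=\hat H$ on $\mathcal E$. The identity $M(DQ,Y)=QM(D,Y)$ holds everywhere.

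Put $g_0=W$ and $g_j=(\sqrt m\,d_j,\Xi_{j,:})$. Negating $g_j$ leaves $Y$ unchanged. Hence, conditionally on $\Omega$, Lemma 1 applies to $M$ with
$$K=CL\big(1+\|D\|+\|X\|/\sqrt n\big),\qquad\mathbb EK^4\le CL^4.$$
Write $G=(MM^T+s^2I)^{-1}$. The following estimate is proved in Appendix A.

**Lemma 2.** *Under the hypotheses of Proposition 2, $\operatorname{Var}G_{11}\le CL^{-22}$.*

The variables $f_j=G_{jj}1_{\mathcal E}$ are identically distributed, since all rows use the same map $\varphi$. Let $\beta$ be their mean. Since $0\le G_{jj}\le s^{-2}$ and $\Pr(\mathcal E^c)\le m^{-2}$, Lemma 2 gives
$$\mathbb E(G_{jj}-\beta)^2\le CL^{-22}\quad\text{for every }j. \tag{5}$$
Consequently $\mathbb Eu^4\le8\beta^4+Cs^{-4}L^{-22}\le8\beta^4+1$. Averaging (4) over $\Omega$ and applying Cauchy–Schwarz gives $1\le CL^2s^2(\beta^2+1)$. Thus $\beta\ge cL^3$. By (5), for each $j$ the event $G_{jj}\ge\beta/2$ has probability at least $1-CL^{-28}$.

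On $\mathcal E$,
$$G_{jj}^{-1}=\min_{a:\,a_j=1}\big(\|\hat H^Ta\|^2+s^2\|a\|^2\big)\ge(h_j^T\hat d_j)^2=\|\hat H\hat d_j\|^2,$$
because $\hat d_j$ is a unit vector orthogonal to all the other rows.

Let $P$ project onto the right singular vectors of $\hat H$ with singular values below $1/L$. Then $\|(I-P)\hat d_j\|\le\min\{1,L\|\hat H\hat d_j\|\}$, and so
$$\mathbb E\big[\|(I-P)\hat d_j\|\,1_{\mathcal E}\big]\le CL^{-1/2}.$$
On $\mathcal E$ the rank of $P$ is at most $\delta m$. When (2) also holds, every permutation $\pi$ satisfies
$$\frac1m\sum_j\frac{|\hat d_j^Td_{\pi(j)}|}{\|d_{\pi(j)}\|}\le\frac43\,\frac{\|PD\|_F}{\sqrt m}+\frac1m\sum_j\|(I-P)\hat d_j\|.$$
The first term is at most $4\sqrt\delta$. Taking expectations completes the proof. ∎

## IV. Total Least Squares in Noise

### A. Parallel Total Least Squares (ParTLS)

ParTLS [1] takes $h_j$ to be, up to scale, the first $m$ coordinates of the least right singular vector of
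$$T_j=\begin{bmatrix}Y^T&-I_{:,\Omega_j}&0\\ \mathbf 1^T&0&-1\end{bmatrix}.$$
Define $A_j=\frac1nY_{:,\Omega_j^c}Y_{:,\Omega_j^c}^T$ and $B_j=\frac1nY_{:,\Omega_j}Y_{:,\Omega_j}^T$. For $\kappa\in\{0,1\}$ and $\mu\ge0$, put
$$N_j(\mu)=A_j-\mu B_j-\frac\kappa n\Big(\mu\mathbf 1\mathbf 1^T+\frac\mu{1+\mu}I\Big). \tag{6}$$
When $A_j,B_j\succ0$, the matrix $N_j(\mu)$ decreases with $\mu$. Let $\mu_j$ be the first value at which it is singular.

Eliminating the last two blocks of $T_j^TT_j-\frac{\mu}{1+\mu}I$ leaves the Schur complement $nN_j(\mu)$ with $\kappa=1$. Hence ParTLS selects $h_j\in\ker N_j(\mu_j)$ for $\kappa=1$. We call the same rule with $\kappa=0$ the *eigenvector update*. Both rules are row-wise, and we form $\hat D$ from them as in Definition 1.

**Proposition 3.** *There are constants $\alpha_0,c_0>0$, depending only on $\theta$, with the following property. In model (1), if $n\ge\alpha_0m$ and $m^{-c_0}\le\sigma\le1$, then ParTLS and the eigenvector update both satisfy*
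$$\mathbb ER(\hat D)\ge1-C\sigma^{1/2}(m/n)^{1/6}-Cm^{-c_0/2}.$$

*Proof.* See Appendix B. ∎

*Remark 2.* Fix $n/m\ge\alpha_0$. At $\sigma=0$, (F2) shows that, with high probability, the samples outside each $\Omega_j$ span the hyperplane generated by the other atoms. ParTLS is then exact. In contrast, Proposition 3 gives
$$\lim_{\sigma\downarrow0}\ \liminf_{m\to\infty}\ \mathbb ER(\hat D)=1.$$
Thus no error bound for this estimator can vanish with the noise uniformly in the dimension.

### B. Iterative Total Least Squares (IterTLS)

The eigenvector update is included because of its relation to IterTLS, the preferred solver in [1]. Let $\Pi_k$ project onto the $m$ leading right singular vectors of the matrix obtained by stacking $Y$ and $\hat X_k$. One IterTLS step is
$$H_kY\Pi_k=\hat X_k\Pi_k,\qquad\hat X_{k+1}=\Omega\circ(\hat X_k\Pi_k).$$

**Proposition 4.** *Suppose all $A_j,B_j$ are positive definite and the matrices $H_k$ exist and remain bounded. Then $\hat X_k\to0$. If the normalised $j$-th row of $\hat X_k$ converges to $x^T$ with $Yx\ne0$, then the direction of the $j$-th row of $H_k$ converges to a generalised eigenvector of $(A_j,B_j)$.*

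*Proof.* We have $\|\hat X_{k+1}\|_F\le\|\hat X_k\Pi_k\|_F\le\|\hat X_k\|_F$. Every limit point $(\bar X,\bar\Pi,\bar H)$ therefore satisfies $\bar X=\bar X\bar\Pi=\bar HY\bar\Pi$. The projector $\bar\Pi$ commutes with both $Y^TY+\bar X^T\bar X$ and $\bar X^T\bar X$, so it preserves the row space of $Y$. Each row of $\bar X$ thus lies in that space and vanishes outside its prescribed support. Since $A_j\succ0$, the row is zero.

It follows that $\hat X_k\to0$ and that $\Pi_k$ tends to the projector $\Pi$ onto the row space of $Y$. Passing to the limit in the normalised iteration gives $\operatorname{diag}(\Omega_j)\Pi x=\lambda x$ with $\lambda>0$. The correspondingly scaled row of $H_k$ tends to the vector $h$ with $Y^Th=\Pi x$. Multiplying the first identity by $Y$ gives $B_jh=\lambda(A_j+B_j)h$. ∎

The limiting iteration is a power method, and its dominant eigenvector gives exactly the eigenvector update. We do not prove that IterTLS reaches this limit from a particular initialisation.

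### C. Discussion of the Noise Level

The exponent $c_0$ has not been optimised. With unlimited samples, the exact threshold can be found.

**Proposition 5.** *For either rule in (6), let $n\to\infty$ first. Then let $m\to\infty$ with $0<\sigma\le1$ and $\sqrt m/\mathrm{SNR}\to\gamma\in[0,\infty]$. In this limit,*
$$\mathbb ER(\hat D)\to1-2e^{\gamma^2/2}\big(1-\Phi(\gamma)\big),$$
*where $\Phi$ is the standard normal distribution function. The limit is $0$ at $\gamma=0$ and is interpreted as $1$ at $\gamma=\infty$.*

*Proof.* Put
$$\Sigma=\theta DD^T+\sigma^2I,\qquad S_j=\Sigma-\theta d_jd_j^T.$$
As $n\to\infty$, $N_j(\mu)$ tends to $(1-\theta-\mu\theta)S_j-\mu\theta d_jd_j^T$. At its first singular point, this matrix has a one-dimensional kernel. The kernel is spanned by $S_j^{-1}d_j$, which is parallel to $\Sigma^{-1}d_j$. The limiting $\hat d_j$ is therefore parallel to
$$\Sigma D^{-T}e_j=\theta d_j+\sigma^2D^{-T}e_j.$$
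We have $d_i^TD^{-T}e_j=1_{i=j}$ and $\|D^{-T}e_j\|=\sqrt m/|\xi|$ with $\xi$ standard normal. The correlation of $\hat d_j$ with $d_j$ thus converges in distribution to $|\xi|/\sqrt{\xi^2+\gamma^2}$. Its correlations with the other atoms are bounded by the coherence of $D$, which tends to zero in probability. The substitution $y=\sqrt{\xi^2+\gamma^2}$ evaluates the expectation. ∎

### D. Avoiding Exact Inversion

The failure in Proposition 3 is caused by the final inversion. The estimated rows still carry the information needed to recover the atoms. The first construction below is the filter-to-pattern transformation of [16].

**Proposition 6.** *Under the hypotheses of Proposition 3, the following hold with probability $1-o(1)$.*

1. *The estimate $YY^T\hat H^T$ has error at most $Cm/n$.*
2. *Rescale the rows of $\hat H$ so that $\|Y^Th_j\|^2=\theta n$, discard the singular values that are at most $1/6$, and take the pseudo-inverse. This estimate has error at most $C\sigma$.*

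*Proof.* See Appendix C. ∎

## V. Conclusion

For a square Gaussian dictionary, and noise that does not vanish faster than a small power of the dimension, no stable row-wise solver of nearly full numerical rank produces a matrix whose inverse estimates the dictionary. More samples do not help. The obstruction applies to ParTLS and to the dominant eigenvector limit of IterTLS, and it disappears when exact inversion is replaced by a suitable final step.

The bounds are asymptotic and make no prediction for the simulations at $m=64$ in [1]. They do not cover undercomplete blocks, structured TLS, or implementations that refit the dictionary from estimated coefficients. The exact noise threshold when $n$ is proportional to $m$ remains open.

## Appendix

### A. Proof of Lemma 2

Recall that $m=L^{100}$, $s=L^{-4}$ and $1/\sigma\le L$. Since $D$ is independent of $\Omega$, the law of total variance and Jensen's inequality give
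$$\operatorname{Var}G_{11}\le\mathbb E\operatorname{Var}(G_{11}\mid\Omega)+\mathbb E\operatorname{Var}(G_{11}\mid D,\Omega_1)+\operatorname{Var}\mathbb E[G_{11}\mid\Omega_1]. \tag{7}$$
We bound the three terms in turn. Each entry of $G$ is $s^{-3}$-Lipschitz in $M$, because $\|G\|\le s^{-2}$ and $\|GM\|\le1/(2s)$.

*1) The Gaussian variables.* The Poincaré inequality bounds the first term of (7) by $CL^2s^{-6}/m$.

For $i\ne1$, the entry $G_{1i}$ is odd in $g_1$ and hence centred given $\Omega$. Applying the Poincaré inequality to $G_{1i}$ and to its square gives
$$\mathbb EG_{1i}^4\le C\,\mathbb E\|\nabla G_{1i}\|^4\le CL^4s^{-12}m^{-2}. \tag{8}$$

*2) The other rows of the pattern.* The noise allows us to resample a row of $\Omega$ without changing $Y$. The event $\|D\|>3$ contributes at most $s^{-4}e^{-cm}$, so fix $D$ with $\|D\|\le3$, and put $a=\sigma/3$. We can realise the data as
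$$Y=DZ+\tilde W.$$
Here $Z$ is $X$ plus independent $\mathcal N(0,a^2)$ entries, and $\tilde W$ is independent of $(Z,\Omega)$ with independent $\mathcal N(0,\sigma^2I-a^2DD^T)$ columns.

Let $\mathcal A$ be the sigma-field generated by $(D,Z,\tilde W,\Omega_1)$. Given $\mathcal A$, the entries $\Omega_{it}$ with $i\ge2$ are independent Bernoulli variables. Their parameters $p(Z_{it})$ have log-odds
$$\ell(z)=\log\frac{\theta a}{(1-\theta)\sqrt{1+a^2}}+\frac{z^2}{2a^2(1+a^2)}.$$

Resample row $i\ge2$ of $\Omega$ from this conditional law. The new triple has the same distribution as the old one. If both lie in $\mathcal E$, only row $i$ of $M$ changes. By the Schur complement formula, $G_{11}-G_{1i}^2/G_{ii}$ does not depend on that row. On $\mathcal E$ we also have $1/G_{ii}\le\|h_i\|^2+s^2\le2L^2$. The Efron–Stein inequality over rows and (8) now give
$$\mathbb E\big[\operatorname{Var}(G_{11}\mid\mathcal A)\,1_{\|D\|\le3}\big]\le Cm\big(L^8s^{-12}+s^{-4}\big)m^{-2}\le CL^{56}/m. \tag{9}$$

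It remains to control $\bar G=\mathbb E[G_{11}\mid\mathcal A]$ as a function of $(Z,\tilde W)$. For $i\ge2$, the density of $Z_{it}$ lies between $\theta$ and $C/a$ times the $\mathcal N(0,1+a^2)$ density. It therefore has Poincaré constant at most $C/\sigma$. Given $(D,\Omega_1)$, the remaining variables are Gaussian with bounded covariance. By tensorisation,
$$\operatorname{Var}(\bar G\mid D,\Omega_1)\le\frac C\sigma\,\mathbb E\big[\|\nabla\bar G\|^2\mid D,\Omega_1\big].$$

The gradient has two parts. Differentiating $G_{11}$ through $Y$ gives a vector of squared norm at most $CL^2s^{-6}/n$. Differentiating the conditional law of $\Omega$ gives the entries $\ell'(Z_{it})\operatorname{Cov}(G_{11},\Omega_{it}\mid\mathcal A)$. Bessel's inequality bounds their sum of squares by
$$\sup_z\big[p(z)(1-p(z))\ell'(z)^2\big]\operatorname{Var}(G_{11}\mid\mathcal A)\le C\sigma^{-3}\operatorname{Var}(G_{11}\mid\mathcal A),$$
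where we used $p(1-p)\le e^{-\ell}$. Together with (9), this bounds the second term of (7) by $CL^{60}/m$.

*3) The first row of the pattern.* We may replace $G_{11}$ by $f_1=G_{11}1_{\mathcal E}$, since their mean squared difference is at most $s^{-4}m^{-2}$. By invariance under reordering samples, $\mathbb E[f_1\mid\Omega_1]$ depends only on $|\Omega_1|$.

Draw two independent Binomial$(n,\theta)$ variables and call them $k\le k'$. Generate a triple conditionally on $|\Omega_1|=k$. Obtain a second triple by adding $k'-k$ uniformly chosen new indices to $\Omega_1$, keeping all Gaussian variables fixed. By Jensen's inequality,
$$\operatorname{Var}\mathbb E[f_1\mid\Omega_1]\le\tfrac12\mathbb E(f_1'-f_1)^2.$$
The probability that either triple lies outside $\mathcal E$ is at most $2m^{-2}$. Also $n-k\ge cn$ outside an event of probability $e^{-cn}$. Given such $k,k'$, we have $\mathbb E\|Y'-Y\|_F^2=k'-k$ and
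$$\mathbb E\big[\|(\Omega'-\Omega)\circ(\hat HY)\|_F^2\,1_{\mathcal E}\big]\le\frac{k'-k}{n-k}L^2\,\mathbb E\|Y\|^2\le CL^2(k'-k).$$
Condition 3 and $\mathbb E(k'-k)\le\sqrt n$ therefore bound the third term of (7) by $CL^4s^{-6}/\sqrt m$.

The three bounds are $CL^{-74}$, $CL^{-40}$ and $CL^{-22}$, which proves the lemma. ∎

### B. Proof of Proposition 3

Put $\tau=\max\{(m/n)^{1/3},m^{-c_0}\}$. We show that both rules are $(m^{1/100},C\sigma\tau)$-stable, so that Proposition 2 applies. We take $\alpha_0$ large and $c_0\le1/100$ small. The letter $\Lambda$ denotes bounds of the form $C\sigma^{-C}$, whose exponents do not depend on $c_0$.

*1) A typical event.* Let $\Sigma$ and $S_j$ be as in the proof of Proposition 5. Put $q_j=d_j^TS_j^{-1}d_j$ and $\zeta=\frac1m\mathbb E\operatorname{tr}S_j^{-1}$.

Apply Lemma 1 to $M=D^T$ with $s=\sigma$. The Poincaré inequality gives $\operatorname{Var}u\le\sigma^{-6}/m$, so $\sigma^2(\mathbb Eu+(\mathbb Eu)^2)\ge1/2$. Since $S_j\preceq DD^T+\sigma^2I$, it follows that $\zeta\ge\mathbb Eu\ge1/(3\sigma)$.

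Let $\epsilon=C_1\sqrt{m/n}$ for a large constant $C_1$. Let $\mathcal E_0$ be the event on which $\|D\|\le3$, at most $\lceil\tau\sigma m\rceil$ singular values of $D$ are below $\tau\sigma/4$, and for every $j$:

- $\|d_j\|\ge3/4$, $q_j\ge\zeta/2$ and $\mathbf 1^TS_j^{-1}\mathbf 1\le2m\zeta$;
- $A_j$ lies between $(1\pm\epsilon)(1-\theta)S_j$ in the semidefinite order;
- $B_j$ lies between $(1\pm\epsilon)\theta(S_j+d_jd_j^T)$ in the semidefinite order.

The count of singular values follows from (F1) after deleting $\lceil\tau\sigma m\rceil$ columns. The functions $\frac1m\operatorname{tr}S_j^{-1}$ and $\frac1m\mathbf 1^TS_j^{-1}\mathbf 1$ are $\sigma^{-3}$-Lipschitz in $D$, and both have mean $\zeta$ by rotation invariance. Given $S_j$, the variable $q_j$ is a weighted chi-square with mean $\frac1m\operatorname{tr}S_j^{-1}$ and weights at most $1/(\sigma^2m)$. Concentration thus gives the first item. The other two follow from Hoeffding's inequality for $|\Omega_j|$ and from (F2), applied to the whitened samples given $(D,\Omega_j)$. Altogether, $\Pr(\mathcal E_0^c)\le\exp(-m^{3/4})$.

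*2) Location of the rows.* Work on $\mathcal E_0$ and drop the index $j$. Put
$$h^*=S^{-1}d/q=(\theta+1/q)\Sigma^{-1}d,\qquad\mu_0=\frac{(1+\epsilon)(1-\theta)}{(1-\epsilon)\theta(1+\zeta/2)}\le\frac C\zeta.$$
Then $d^Th^*=1$ and $\|h^*\|_S^2=1/q\le6\sigma$. Testing (6) on $h^*$ shows that $\mu_j\le\mu_0$.

For every $\mu\in[0,\mu_0]$, the definition of $\mathcal E_0$ gives
$$N(\mu)=(1-\theta-\mu\theta)S-\mu\theta dd^T+E,$$
where
$$|v^TEw|\le C\epsilon\big(\|v\|_S\|w\|_S+\sigma\|v\|_{S+dd^T}\|w\|_{S+dd^T}\big).$$
The terms containing $\kappa$ are covered because $\mu\mathbf 1^TS^{-1}\mathbf 1/n$ and $\mu/(n\sigma^2)$ are at most $Cm/n$.

Since $\zeta\ge1/3$ and $\epsilon$ is small, $1-\theta-\mu_0\theta\ge c$. Hence
$$w^TN(\mu)w\ge c\|w\|_S^2\ge c\sigma^2\|w\|^2\qquad(w\perp d,\ 0\le\mu\le\mu_0). \tag{10}$$
The kernel of $N(\mu_j)$ is therefore a line not orthogonal to $d$, and the scaling (3) is possible.

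For $w=h-h^*$ we have $w\perp d$ and $w^TSh^*=0$. Thus $w^TN(\mu_j)w=-w^TEh^*$, and (10) yields
$$\|h-h^*\|_\Sigma=\|h-h^*\|_S\le C\epsilon\sqrt\sigma,\qquad\|h\|_S\le C\sqrt\sigma,\qquad\|h\|\le C/\sqrt\sigma. \tag{11}$$
This gives Condition 1.

*3) Numerical rank.* Let $H^*$ have rows $h_j^{*T}$. Then
$$H^*\Sigma^{1/2}=\operatorname{diag}(\theta+1/q_j)\,D^T\Sigma^{-1/2}.$$
Each singular value $\varsigma$ of $D$ gives the singular value $\varsigma/\sqrt{\theta\varsigma^2+\sigma^2}$ of $D^T\Sigma^{-1/2}$. Hence at most $\lceil\tau\sigma m\rceil$ singular values of $H^*\Sigma^{1/2}$ are below $\theta\tau/5$.

By (11), $\|(\hat H-H^*)\Sigma^{1/2}\|_F^2\le C\tau^3\sigma m$. The ordered vector of singular values is $1$-Lipschitz in the Frobenius norm. So at most $C\tau\sigma m$ singular values of $\hat H\Sigma^{1/2}$ are below $\theta\tau/10$. Since $\|\Sigma^{1/2}\|\le4$, Condition 2 holds with $\delta=C\tau\sigma$ whenever $L\ge40/(\theta\tau)$.

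*4) Perturbation of one row.* Take two triples in $\mathcal E_0$. For a fixed $j$, write $(h,\mu)$ and $(h',\mu')$ for their solutions, and put $\Delta=N'(\mu)h$. We claim that
$$\|h'-h\|+|\mu'-\mu|\le\Lambda\eta,\qquad\eta=\|\Delta\|+\|d'-d\|. \tag{12}$$
The left side is at most $\Lambda$, so we may assume $\eta\le c\sqrt\sigma$. Then $\tilde h=h/(h^Td')$ satisfies $\|\tilde h-h\|\le\Lambda\eta$ and $\|N'(\mu)\tilde h\|\le2\eta$. The vector $w=\tilde h-h'$ is orthogonal to $d'$.

By (6), $N'(\mu)-N'(\mu')=(\mu'-\mu)\tilde B$, where $\frac\theta2d'd'^T\preceq\tilde B\preceq CI$. Testing $N'(\mu')\succeq0$ on $\tilde h$ gives $\mu'-\mu\le\Lambda\eta$. In the other direction, (10) gives
$$(\mu'-\mu)\,h'^T\tilde Bh'=h'^TN'(\mu)h'=(\tilde h-2w)^TN'(\mu)\tilde h+w^TN'(\mu)w\ge-\Lambda\eta.$$
Thus $|\mu'-\mu|\le\Lambda\eta$, and hence $\|N'(\mu')\tilde h\|\le\Lambda\eta$. Finally,
$$c\sigma^2\|w\|^2\le w^TN'(\mu')w=w^TN'(\mu')\tilde h,$$
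which proves (12).

*5) Perturbation of many rows.* Put $V_j=I-(1+\mu_j)\operatorname{diag}(\Omega_j)$ and $r_j=V_jY^Th_j/\sqrt n$. For $J\subset[m]$, let $\Gamma_J$ have rows $(h_j^T,r_j^T)$, $j\in J$. Define $V_j'$ using $\Omega_j'$ and the same $\mu_j$. Since $N_j(\mu_j)h_j=0$,
$$n\Delta_j=Y'V_j'(Y'-Y)^Th_j+Y'(V_j'-V_j)Y^Th_j+\sqrt n\,(Y'-Y)r_j.$$
On $\mathcal E_0$ we have $\|Y\|,\|Y'\|\le C\sqrt n$. Therefore
$$\sum_{j\in J}\|\Delta_j\|^2\le\frac Cn\Big(\|\Gamma_J\|^2\|Y'-Y\|_F^2+\|(\Omega'-\Omega)\circ(\hat HY)\|_F^2\Big). \tag{13}$$
By (12) and (13), Condition 3 will follow from a bound $\|\Gamma_{[m]}\|\le\Lambda$. When $\Omega'=\Omega$, the same estimates and the definition of $r_j$ also give
$$\|\Gamma_J'-\Gamma_J\|_F\le\Lambda\big(\|D'-D\|_F+\|\Gamma_J\|\,\|Y'-Y\|_F/\sqrt n\big). \tag{14}$$

*6) The norm of $\Gamma$.* Let $\mathcal F=\mathcal E_0\cap\{\|X\|\le C\sqrt n\}$. By Markov's inequality, $\Pr(\mathcal F^c\mid\Omega)\le e^{-\sqrt m}$ outside a set of patterns of probability at most $e^{-\sqrt m}$. Condition on a pattern for which this bound holds.

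On $\mathcal F$, the rows of $\Gamma_{[m]}$ have norm at most $\rho=C/\sqrt\sigma$, where we take $\rho\ge1$. Use the Gaussian coordinates $g$ of Section III-D. Any two points of $\mathcal F$ satisfy
$$\|D'-D\|_F+\|Y'-Y\|_F/\sqrt n\le C\|g'-g\|/\sqrt m.$$

Put $\mathcal F_J=\mathcal F\cap\{\|\Gamma_J\|\le4\rho\}$, so that $\mathcal F_\emptyset=\mathcal F$. Suppose $J$ is obtained by adding one index to $J_0$, and $\Pr(\mathcal F_{J_0}^c)\le1/4$. On $\mathcal F_{J_0}$ we have $\|\Gamma_J\|\le5\rho$. By (14), for each unit vector $v\in\mathbb R^J$, the function $\|v^T\Gamma_J\|$ is $\Lambda_1/\sqrt m$-Lipschitz in $g$ on this set. Here $\Lambda_1$ has the form of $\Lambda$ and does not depend on $J$. Extend the function with the same constant.

Negating $g_j$ preserves $\mathcal F_{J_0}$ and negates only row $j$ of $\Gamma_J$. The cross terms in $\|v^T\Gamma_J\|^2$ therefore have mean zero on this set, and
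$$\mathbb E\big[\|v^T\Gamma_J\|^2\,1_{\mathcal F_{J_0}}\big]\le\rho^2.$$
The extension thus has a median of at most $2\rho$. By Gaussian concentration, it exceeds $3\rho$ with probability at most $\exp(-m/(2\Lambda_1^2))$. A union bound over a $\frac14$-net of the unit sphere gives
$$\Pr(\mathcal F_J^c)\le\Pr(\mathcal F_{J_0}^c)+9^{|J|}\exp\big(-m/(2\Lambda_1^2)\big).$$
For $|J|\le m/(10\Lambda_1^2)$, the last term is at most $\exp(-m/(4\Lambda_1^2))$. Induction bounds $\Pr(\mathcal F_J^c)$ for every such $J$. Partitioning $[m]$ into $O(\Lambda_1^2)$ such sets shows that $\|\Gamma_{[m]}\|\le C\Lambda_1\rho$ outside an event of probability $o(m^{-2})$.

The set $\mathcal E=\mathcal E_0\cap\{\|\Gamma_{[m]}\|\le C\Lambda_1\rho\}$ has the probability and the invariances required by Definition 2. All three conditions hold with $L=\max\{\Lambda,C/\tau\}$, which is at most $m^{1/100}$ when $c_0$ is small. ∎

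### C. Proof of Proposition 6

For nonzero $v$, one minus its absolute correlation with $d$ is at most $\|v-d\|^2/\|d\|^2$. It therefore suffices to bound distances, after rescaling columns if necessary.

For the first claim, $YY^T/n$ lies between $(1\pm\epsilon)\Sigma$ on $\mathcal E_0$. By (11),
$$\big\|YY^Th_j/n-(\theta+1/q_j)d_j\big\|\le\|\Sigma^{1/2}\|\big(\epsilon\|h_j\|_\Sigma+\|h_j-h_j^*\|_\Sigma\big)\le C\epsilon.$$
The error is thus at most $C\epsilon^2\le Cm/n$.

For the second claim, (F2) and (11) give, with probability $1-o(1)$ and for every $j$,
$$\|h_j^TY-X_{j,:}\|^2=\|h_j^T(Y-d_jX_{j,:})\|^2\le2n\|h_j\|_{S_j}^2\le C\sigma n.$$
With the same probability, $\|X_{j,:}\|^2=\theta n(1+O(\sqrt\sigma))$ for every $j$. We may assume that $\sigma$ is small, since $R\le1$. The prescribed scaling then differs from (3) by factors $\pm(1+O(\sqrt\sigma))$, and the signs do not affect the error. By (11), the rescaled matrix satisfies $\hat HD=I+E$ with $\|E\|_F^2\le C\sigma m$.

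Let $P$ project onto the discarded right singular vectors, and let $T$ be the resulting pseudo-inverse. Each discarded left singular vector $v$ satisfies $\|v^T(I+E)\|\le1/2$, so $\operatorname{rank}P\le4\|E\|_F^2$. From $T\hat H=I-P$ we get $T-D=-TE-PD$. Since $\|T\|\le6$, it follows that $\|T-D\|_F\le12\|E\|_F$. ∎
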